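\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{BalancedMinHash -- The Price of Variance Reduction\\in Minwise Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SuperMinHash halves the variance of MinHash for small sets by spreading the $m$ signature positions more evenly over the $n$ set elements. We determine what it costs to go further, for all signatures whose values are elements of the set. The cost is the stretch, the factor by which near-duplicate sets produce more mismatches than under MinHash. For $\sqrt m\ll n\ll m$, the smallest stretch that permits an unbounded reduction of the sampling variance is asymptotically exactly~$2$. For all $m$ and $n$, the optimal stretch for any attainable variance factor $\alpha$ is $\Theta(1+\log\min(n,1/\alpha)/\log(2+m/n))$. The same results describe the trade-off between load balance and disruption in consistent hashing tables.
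\end{abstract}

\section{Introduction}
Minwise hashing replaces sets by short signatures from which the Jaccard index
\[
J=\frac{|A\cap B|}{|A\cup B|}
\]
can be estimated. A good signature represents all elements of its set evenly, and it changes little if the set changes little. This paper is about the conflict between these two requirements.

By a \emph{signature} we mean any random function $h$ that maps each finite nonempty subset $S$ of an infinite universe to a vector $(h_0(S),\ldots,h_{m-1}(S))\in S^m$. We write $n=|S|$ and $\mu=m/n$. The \emph{load} $L_d$ is the number of positions holding the element $d$. The \emph{variance factor} at size $n\ge2$ is
\begin{equation}\label{eq:alpha}
\alpha:=\sup_{|S|=n}\frac{\E\sum_{d\in S}(L_d-\mu)^2}{m\,(1-1/n)}.
\end{equation}
It measures the quality of $h(S)$ as a sample. For a uniformly random subset of $S$ with $Jn$ elements, the fraction of positions holding an element of that subset has mean $J$ and variance at most $\alpha J(1-J)/m$.

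A signature is \emph{balanced} if every load is $\lfloor\mu\rfloor$ or $\lceil\mu\rceil$. For $n\ge m$ this is sampling without replacement. Balanced signatures have the smallest possible variance factor, denoted by $\alpha_0$. It is zero if $n$ divides $m$.

Two sets of size $n$ are \emph{neighbors} if they share $n-1$ elements, so that $1-J=2/(n+1)$. The \emph{stretch} at size $n$ is
\begin{equation}\label{eq:stretch}
D:=\sup_{S,S'\text{ neighbors}}\frac{\E|\{j: h_j(S)\neq h_j(S')\}|}{2m/(n+1)}.
\end{equation}
If the fraction $\hat J$ of equal signature values is an unbiased estimator of $J$, then $D=1$.

\subsection{MinHash and SuperMinHash}
MinHash \cite{Broder} gives position $j$ to the element with the smallest score $r_j(d)$, where all scores are independent and uniform. It has $D=\alpha=1$. Ertl's SuperMinHash \cite{Ertl} stratifies the $m$ scores of each element by means of a random permutation. This keeps $D=1$ and gives $\alpha\approx1/2$ for $1\ll n\ll m$. For both algorithms $\hat J$ is the fraction of positions of $h(A\cup B)$ that hold an element of $A\cap B$. Hence \eqref{eq:alpha} is exactly the factor $\alpha(m,n)$ calculated in \cite{Ertl}. A variance reduction for small sets was also observed for fast similarity sketching \cite{DKT}.

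For small sets $1/2$ is far above $\alpha_0\le1/(2\mu)$. Moreover, changing an expected fraction $\bigO(\mu^{-1/2})$ of a MinHash signature suffices to balance it. One might therefore expect that the remaining variance can be removed almost for free. We will see that this is false as soon as $n\gg\sqrt m$.

\subsection{Consistent Hashing}
If the elements are servers and the positions are the slots of a lookup table, a signature is a consistent hashing scheme \cite{Karger} whose table depends only on the current servers. MinHash then becomes rendezvous hashing \cite{TR}. Aspnes, Safra, and Yin \cite{ASY} proved lower bounds on the maximum load of schemes that never make an unnecessary reassignment. Consistent hashing with bounded loads \cite{MTZ} limits all loads to $\lceil(1+\eps)\mu\rceil$ with $\bigO(\eps^{-2})$ times the necessary number of reassignments, which was improved in \cite{AKT}. These two schemes also support a changing set of clients, which we do not consider. The Maglev load balancer \cite{Maglev} uses a balanced table. Like SuperMinHash it equips each server with a permutation of the slots. Its disruption was evaluated experimentally.

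\subsection{History-Independent Assignment}
For $m=n$, a balanced signature is a memoryless assignment of workers to tasks. Berger et al.\ \cite{Berger} obtained expected switching cost $\bigO(\log n)$ by showing that two greedy runs never differ in more than one remaining task. We borrow this coupling. Kuszmaul \cite{Kuszmaul} proved a lower bound that matches up to doubly logarithmic factors. Bender et al.\ \cite{BKSS} study two-choice allocation with large loads, but there the bins are fixed and single balls arrive and leave. In our setting the arriving object needs $\mu$ positions, and we want to know the cost relative to these $\mu$ unavoidable changes.

\subsection{Outline}
Our first result gives the order of the optimal stretch for all parameters.

\begin{theorem}\label{thm:order}
Let $m\ge1$, $n\ge2$, and $\alpha_0\le\alpha\le1$. The optimal stretch among signatures with variance factor at most $\alpha$ is $\Theta(\Lambda(\alpha))$, with absolute constants, where
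\[
\Lambda(\alpha):=1+\frac{\log\min(n,1/\alpha)}{\log(2+\mu)}.
\]
Furthermore, for every $m$ there is a single signature, balanced for all set sizes, for which adding an element to a set of size $n$ changes $\bigO(\mu\Lambda(\alpha_0))$ positions in expectation.
\end{theorem}

For example, all sets with at most $m^{0.99}$ elements can be balanced with constant stretch. The second result concerns the value of such constants.

\begin{theorem}\label{thm:steps}
Fix an integer $\kappa\ge0$ and $\eta\in(0,1)$, and let $n\to\infty$ and $\mu\to\infty$.
\begin{enumerate}
\item[(a)] If $\kappa\ge1$, $\mu^\kappa/n\to0$, and $\alpha\mu^{\kappa-1}\to0$, then every signature with variance factor at most $\alpha$ has $D\ge\kappa+1-o(1)$.
\item[(b)] There is a signature with $D\le\kappa+1+o(1)$ and $\alpha\le\alpha_0+\mu^{-\kappa/2+\eta}$. If $n\le\mu^{1+\kappa/2-\eta}$, it can be chosen to be balanced.
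\end{enumerate}
\end{theorem}

The case $\kappa=1$ gives a sharp threshold for $\sqrt m\ll n\ll m$. No signature with stretch $1.99$ improves on SuperMinHash by more than a constant factor, whereas stretch $2+o(1)$ permits $\alpha\to0$. For balanced signatures with $m=n^{c+o(1)}$ the optimal stretch tends to
\[
1\quad\text{if } c>2,\qquad\qquad 2\quad\text{if } 5/3<c<2.
\]
More generally, if $n$ divides $m$ and $1<c\le2$, it lies asymptotically between $\lceil 1/(c-1)\rceil$ and $\lfloor 2/(c-1)\rfloor$. As neighbors are connected through their union, the lower bounds also apply to insertions, relative to the $m/(n+1)$ changes made by MinHash.

We describe the algorithm first and prove the upper bounds in Sections~\ref{sec:stretch} and~\ref{sec:opt}. Section~\ref{sec:precision} derives both lower bounds from one inequality, which is proven in the appendix. As in \cite{Ertl}, the algorithms use ideal hash functions.

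\section{BalancedMinHash Algorithm}\label{sec:alg}
MinHash can be described as scanning all pairs $(d,j)$ by increasing score and giving $j$ to $d$ if $j$ is still free. The procedure \textsc{Fill} in Algorithm~\ref{alg} modifies this in two ways. An element stops when it has reached a prescribed \emph{demand}, in which case we call it \emph{full}. In addition, the elements are divided into \emph{phases} that run one after the other.

We also need the following special case. For a set $F$ of positions and a set $C$ of candidates with $|C|\ge|F|$, $\textsc{Match}(F,C)$ runs \textsc{Fill} on $F$ and $C$ with a single phase, all demands equal to $1$, and an independent family of scores.

A further independent hash function orders the elements of $S$ and defines their \emph{ranks} $\rho=0,\ldots,n-1$. Dealing $y\ge0$ units cyclically gives rank $\rho$ the share
\[
v_\rho(y):=\lceil(y-\rho)/n\rceil .
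\]
The algorithm has an integer \emph{slack} $s$ with $0\le s\le\min(m,n/2)$. By default $s=s_0$, the distance from $m$ to the nearest multiple of $n$, including $0$. The offset $\xi$ is uniform in $[0,1)$ and is shared by all sets.

\begin{algorithm}[ht]
\caption{BalancedMinHash.}\label{alg}
\begin{algorithmic}
\Procedure{Fill}{demands $w$, phases}
\For{each phase, in increasing order}
\For{all pairs $(d,j)$ with $d$ in this phase, by increasing $r_j(d)$}
\If{$j$ is free and $d$ holds fewer than $w_d$ positions}
\State $h_j\gets d$
\EndIf
\EndFor
\EndFor
\EndProcedure
\Statex
\State $K\gets2(1+\mu)^{1/4}$
\State put rank $\rho\ge1$ into phase $\lfloor\xi+\log_K(n/\rho)\rfloor$ and rank $0$ into phase $\infty$
\State run \textsc{Fill} with demands $v_\rho(m-s)$
\State $F\gets$ the $s$ positions that are still free
\State $C\gets$ the $2s$ elements with $v_\rho(m+s)>v_\rho(m-s)$
\State run $\textsc{Match}(F,C)$
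\end{algorithmic}
\end{algorithm}

The final load of rank $\rho$ lies between $v_\rho(m-s)$ and $v_\rho(m+s)$. For $s=s_0$ the interval $[m-s,m+s]$ lies between two consecutive multiples of $n$, so the signature is balanced.

\subsection{Stretch}\label{sec:stretch}
Raising a demand by one starts a chain of reassignments. The elements of a phase become full at nearly the same time, and therefore the chain can cross a whole phase in about one step.

\begin{lemma}\label{lem:unit}
Run \textsc{Fill} with demands $w$, and again with the demand of $d_0$ raised by one, where the total demand stays at most $m$. The final sets of free positions differ in exactly one position. The results differ in at most $1+\sum_iX_i$ positions, for random variables $X_i$ with the following property.

Suppose that under $w$ phase $i$ has at most $N$ elements of positive demand, that its demands are at most $Q$, that none of them exceeds a positive demand $w_d$, $d\neq d_0$, of this phase by more than one, and that at least $M\ge1$ positions are free after the phase. Then $X_i\le N$, and with $x=NQ/M$ we have for every integer $b\ge1$
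\begin{equation}\label{eq:hits}
\E X_i\le\min(1,x)+c_b\,x^{1+1/b}/\sqrt Q ,
\end{equation}
where $c_b$ depends only on $b$.
\end{lemma}

\begin{proof}
Execute both runs simultaneously. At any time they differ in one \emph{marked} object. Either the free positions agree and the second run has one more unit of remaining demand at a marked element, or the remaining demands agree and a marked position is free in the first run only. Initially $d_0$ is marked.

The mark leaves an element only after that element is full in the first run. It then moves to the next position which the element takes in the second run. The mark leaves a position when the first run assigns that position, and moves to the receiving element. We call this a \emph{hit} and let $X_i$ count the hits in phase $i$. All other pairs are treated equally by both runs. Only positions that were marked can differ. Since all demands are eventually met, the last mark is on a position. An element receives at most one hit, and $d_0$ receives none. It remains to prove \eqref{eq:hits}.

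Consider the assignments of the first run in phase $i$. A pair of a non-full element and a free position has not been scanned yet. Given the past, each assignment is therefore uniform among these pairs. In particular, the law of the future sequence of receiving elements depends only on the remaining demands. Even after conditioning on this entire sequence, each assigned position is uniform among the free ones given the past, and causes a hit with probability at most $1/M$.

A first hit thus occurs with probability at most $\min(1,x)$. Given the sequence, its recipient $d^*$ equals a given $d$ with probability at most $Q/M$. Let $Y_d$ be the number of assignments in the phase after $d$ has become full, and put $Y_{d^*}=0$ if there is no hit. Further hits can only occur among the last $Y_{d^*}$ assignments. Their expected number is at most
\begin{equation}\label{eq:later}
\frac{\E Y_{d^*}}{M}\le\frac1M\Bigl(\frac QM\sum_{d\neq d_0,\,w_d>0}\E Y_d^b\Bigr)^{1/b}.
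\end{equation}
The sequence of receiving elements can be generated by independent Poisson processes $\Pi_e$ of rate one, where $e$ stops at its $w_e$-th arrival. If $d$ stops at time $\tau$, then
\[
Y_d=\sum_{e\ne d}\max(0,w_e-\Pi_e(\tau)).
\]
Here $w_e\le w_d+1$, and $\Pi_e(\tau)$ is a sum of $w_d$ independent geometric variables of mean one. Each summand therefore has $b$-norm at most $c_b\sqrt Q$, and $\E Y_d^b\le(c_bN\sqrt Q)^b$. Inserting this into \eqref{eq:later} gives \eqref{eq:hits}.
\end{proof}

\begin{lemma}\label{lem:match}
The expected number of positions in which $\textsc{Match}(F,C)$ and $\textsc{Match}(F',C')$ differ is $\bigO((|F\triangle F'|+|C\triangle C'|)\log 2m)$. The logarithm can be omitted if $|C|\ge2|F|$ and $|C'|\ge2|F'|$.
\end{lemma}

\begin{proof}
Go from either input to $(F\cap F',C\cup C')$ by removing single positions and adding single candidates. This preserves the assumptions on the sizes. For one such step, let the first run be the one after the step and denote its input again by $(F,C)$. As above, at any time either the first run has one extra unmatched candidate or the second run has one extra free position. The number of differences is at most one plus the number of times the first run matches its extra candidate. The expectation of the latter is at most $\sum_{i=1}^{|F|}1/(|C|-i+1)$.
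\end{proof}

Now compare the outputs of Algorithm~\ref{alg} for $S$ and $S'=S\cup\{d\}$, where primes refer to $S'$. If $n\ge2m$, then $s_0=s_0'=m$, all demands vanish, and $C$ consists of the $2m$ smallest ranks. With probability $2m/(n+1)$ one candidate is exchanged, and otherwise nothing changes. By Lemma~\ref{lem:match} the expected cost is $\bigO(\mu)$.

Let $n<2m$, so that $\mu>1/2$. We allow any slacks with $|s-s'|\le\mu+1$. The default slacks have this property, because $\min_z|m-zn|$ and $\min_z|m-z(n+1)|$ are attained for some $z\le\mu+1$. We show that the expected number of changed positions is
\begin{equation}\label{eq:upper}
\bigO(\mu\lambda),\qquad \lambda:=1+\frac{\log\max(1,n/(1+s))}{\log(2+\mu)}.
\end{equation}
Note that $\lambda'=\bigO(\lambda)$.

\paragraph{Changes of the input.}
When the same number $y\le2m$ of units is dealt to $S'$ instead of $S$, no old element gains a unit, and the new one gets $\bigO(\mu)$ units. Changing $y$ by one changes one share by one. Hence $\|w-w'\|_1=\bigO(\mu)$ for the demand vectors, and $|C\triangle C'|=\bigO(\mu)$.

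An element of rank $\rho\ge1$ has new rank $\rho'=\rho+1$ with probability $(\rho+1)/(n+1)$, and $\rho'=\rho$ otherwise. Given the ranks, the random offset $\xi$ makes its phase change with probability at most $|\log_K(n/\rho)-\log_{K'}((n+1)/\rho')|$. Since $K,K'\ge2$ and $|\ln K-\ln K'|\le1/n$, the expectation of this bound is $\bigO((1+\ln(n/\rho))/n)$. Summing over $\rho$ shows that $\bigO(1)$ elements change their phase in expectation.

\paragraph{Unit steps.}
Fix the ranks and $\xi$. Let $w^\circ$ be the minimum of $w$ and $w'$ on the common elements that keep their phase, and zero on all other elements. With demands $w^\circ$, \textsc{Fill} gives the same result for both sets. We lower $w$ to $w^\circ$ in unit steps, and likewise $w'$. First, the elements that do not keep their phase or belong to only one of the sets are lowered to zero, one after the other. Afterwards we always lower a largest demand among those still above $w^\circ$. This maintains the condition of Lemma~\ref{lem:unit} on the differences between demands. The expected number of steps is $\bigO(\mu)$.

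Consider one step on the side of $S$, and a phase $i<\infty$ with smallest rank $\rho$ and $Q:=v_\rho(m-s)\ge1$. The phase has at most $\min(K\rho,nK^{1-i})$ elements. The $\rho$ elements of smaller rank belong to later phases and originally have demand at least $Q$. Lowering demands only increases the number of free positions, so at least $\max(\rho Q,s+1)$ positions are free after the phase. Thus Lemma~\ref{lem:unit} applies with
\[
x\le\min\bigl(K,\ n(\mu+1)K^{1-i}/(s+1)\bigr).
\]
As $Q\ge\max(1,\mu-3/2)$, we have $K^2=\bigO(\sqrt Q)$. For $b=1$, \eqref{eq:hits} becomes $\E X_i=\bigO(\min(1,x))$. Phase $\infty$ contributes at most one hit. Summing over all phases, a step costs $\bigO(\lambda)$, and similarly on the side of $S'$.

Finally, $|F\triangle F'|$ is at most the number of steps. By Lemma~\ref{lem:match}, \textsc{Match} adds $\bigO(\mu)$ expected changes. This proves \eqref{eq:upper}.

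\paragraph{Choice of the slack.}
Balanced loads satisfy $s_0/2\le\sum_d(L_d-\mu)^2\le s_0$, and in particular $\alpha_0m\le2s_0$. If $\alpha m\le16(1+s_0)$, we use the default slack. This includes the case $\alpha=\alpha_0$. Otherwise we use $s=s'=\lfloor\min(\alpha m/16,n/2)\rfloor$. The loads then differ from $v(m)$ in at most $2s$ entries, each by one, so the variance factor is at most $2(2s_0+4s)/m\le\alpha$. In both cases $n/(1+s)=\bigO(\min(n,1/\alpha))$ and therefore $\lambda=\bigO(\Lambda(\alpha))$. Comparing two neighbors with their union proves the upper bounds of Theorem~\ref{thm:order}.

\subsection{Optimization}\label{sec:opt}
To obtain the constants of Theorem~\ref{thm:steps}(b), we adapt the phases to the given size $n$. Let
\[
K=\mu^{1/2-\eta/(2\kappa+2)},\qquad n_i=\lceil n/K^i\rceil,
\]
and call $v_\rho(m)$ the \emph{target} of rank $\rho$. For $0\le i<\kappa$, the ranks in $[n_{i+1},n_i)$ form phase $i$ of \textsc{Fill}, with their targets as demands. The $n_\kappa$ smallest ranks form the \emph{reserve}. The set $F$ of positions left free is distributed among the reserve by plain MinHash with fresh scores. For $\kappa=0$ this is just MinHash, with $D=1$.

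Let $\kappa\ge1$ and compare two neighbors by unit steps as before. Each phase has $x=\bigO(K)$. Choose $b$ so large that $K^{1+1/b}=o(\sqrt\mu)$. By Lemma~\ref{lem:unit} each step changes at most $\kappa+1+o(1)$ positions in expectation, including the one that enters or leaves $F$.

Each rank boundary is crossed by at most one common element. Hence there are always $\bigO(\mu)$ steps, and the reserve changes by at most one exchange, which affects $\bigO(\mu)$ further positions in expectation. With probability $1-o(1)$ both exchanged elements have rank at least $n_1$. Then the reserve is unchanged and there are at most $2\lceil\mu\rceil+1$ steps. Altogether $D\le\kappa+1+o(1)$.

The loads of the reserve are binomial, and their common mean is the average of their targets. Thus $\E\sum_d(L_d-\mu)^2$ exceeds its balanced value by at most $|F|$, and
\[
\alpha\le\alpha_0+\bigO(K^{-\kappa}+1/n).
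\]
This proves Theorem~\ref{thm:steps}(b) for $n>\mu^{1+\kappa/2-\eta}$.

For smaller $n$ we have $n_\kappa=\bigO(\mu^{1-\eta/2})$ and $\log m=\bigO(\log\mu)$. In this case we balance the reserve as well. Fix an independent random order of all positions. A reserve element $d$ with target $w_d$ and MinHash load $L_d>w_d$ gives up its last $L_d-w_d$ positions, which we call \emph{surplus}. If $L_d<w_d$, it creates the candidates $(d,l)$ for $L_d<l\le w_d$. The surplus positions are given to the candidates by \textsc{Match}.

To bound the additional cost, fix the ranks and the results of \textsc{Fill}. Then $|F|=|F'|$ and $|F\triangle F'|=\bigO(\mu)$. For an element of both reserves, $L_d-L_d'$ is a sum of independent terms in $\{-1,0,1\}$. Its mean is zero, and the expected number of nonzero terms is $\bigO(\mu/n_\kappa)$. Therefore
\[
\sum_d\E|L_d-L'_d|=\bigO(\sqrt{\mu n_\kappa}).
\]
At most one common element changes its target, by one. An element of only one reserve deviates from its target by $\bigO(\sqrt\mu)$ in expectation. Hence the candidate sets differ in $\bigO(\sqrt{\mu n_\kappa})$ members in expectation.

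Among the positions that a common element wins for both sets, the surplus positions form a final segment. Its two surplus sets therefore differ in at most $|L_d-L_d'|+|w_d-w'_d|+2z_d$ positions, where $z_d$ counts the positions which it wins for only one set and which are surplus there. The expected number of such one-sided wins is $\bigO(\mu)$ in total. Given the scores of a position, that position is surplus with probability $\bigO(\mu^{-1/2})$, because the remaining load of its winner is binomial and the order is random. So the surplus sets also differ in $\bigO(\sqrt{\mu n_\kappa})$ positions in expectation. By Lemma~\ref{lem:match} the additional cost is $\bigO(\sqrt{\mu n_\kappa}\log m)=o(\mu)$, which completes the proof of Theorem~\ref{thm:steps}(b).

\subsection{Limits of Precision}\label{sec:precision}
Now let $h$ be any signature with stretch $D$ and variance factor at most $\alpha$. We apply it to $n$ independent uniform draws from a finite part $U_0$ of the universe. If two draws coincide, we fill all positions with the smallest drawn element in some fixed order. This has probability at most $n^2/|U_0|$. Since $U_0$ can be chosen arbitrarily large for given $m$ and $n$, we omit terms that vanish as $|U_0|\to\infty$.

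Let $V(t)$ be the expected number of positions that change if $t$ of the draws are repeated independently. For powers of two $t\le n$ define
\[
\sigma(t):=\frac{V(t)}{2\mu t},\qquad \eps(t):=\sigma(t/2)-\sigma(t)\quad(t\ge2).
\]
We have $1/2\le\sigma(1)\le D$, because a removed element holds $\mu$ positions on average. The appendix shows that $\eps(t)\ge0$ and proves the following lemma.

\begin{lemma}\label{lem:step}
Let $\mu\ge1/2$ and let $2\le t<T\le n$ be powers of two. Put $k=T/t$, $\beta=\alpha n/T$, and $\eps=\eps(t)+\eps(T)$. Then, with absolute constants, $\sigma(T)\ge1-\bigO(\eps(T))$ and
\begin{equation}\label{eq:step}
\sigma(t)\ge\sigma(T)+1-\bigO\Bigl(\eps+\beta+\sqrt{\beta D}+\min\Bigl(\frac{\mu D}{k},\frac{\mu\eps}{\sqrt k}\Bigr)\Bigr).
\end{equation}
\end{lemma}

The idea is to split $T$ new elements into $k$ blocks. If $\eps(T)$ is small, each block acts through a list of reassignments that does not depend on the other blocks. This list takes about $\mu t$ positions away from the old elements. An old element has only about $\mu$ positions, so for $k\gg\mu$ few blocks affect it. Its load can stay nearly constant only if such a block also triggers a compensation that is not on its list. These compensations yield the additional unit of stretch.

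\begin{proof}[Proof of Theorem~\ref{thm:steps}(a)]
We may assume $D\le\kappa+1$. Choose an integer $\omega\to\infty$ so slowly that
\[
2^{(2\kappa+1)\omega}\max(\mu^\kappa/n,\ \alpha\mu^{\kappa-1})\to0.
\]
The sum of all $\eps(t)$ is at most $D$. Every interval $[2^{-\omega}y,y]\subseteq[2,n]$ therefore contains a power of two $t$ with $\eps(t)\le D/\omega$. Choose such values
\[
T_0\in[2^{-\omega}n,n],\qquad T_{i+1}\in[2^{-2\omega}T_i/\mu,\ 2^{-\omega}T_i/\mu]\quad(0\le i<\kappa).
\]
For $T=T_i$ and $t=T_{i+1}$ we have $\eps\to0$, $\beta\to0$, and $\mu/k\to0$. Lemma~\ref{lem:step} gives $\sigma(T_0)\ge1-o(1)$ and $\sigma(T_{i+1})\ge\sigma(T_i)+1-o(1)$. Hence $D\ge\sigma(T_\kappa)\ge\kappa+1-o(1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:order}]
Let $P=\min(n,1/\alpha)$. As $D\ge1/2$, we may assume that $P$ exceeds a large constant. This forces $\mu\ge1/2$, since $L_d^2\ge L_d$ implies $\alpha\ge1-\mu$. We may also assume $D\le\log P$.

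Let $k$ be the smallest power of two with $k\ge\max(2,\mu^2)$. If $T\ge n/\sqrt P$, then $\beta\le P^{-1/2}$. For $t=T/k\ge2$, the second entry of the minimum in \eqref{eq:step} gives
\[
\sigma(t)-\sigma(T)+\bigO(\eps(t)+\eps(T))\ge1/2 .
\]
Each of $\sigma(t)-\sigma(T)$, $\eps(t)$, and $\eps(T)$ is at most $\sigma(t/2)-\sigma(T)$. Consequently $\sigma(T/(2k))\ge\sigma(T)+\Omega(1)$. Starting from the power of two in $(n/2,n]$, we can apply this $\lfloor\log(\sqrt P/2)/\log(2k)\rfloor$ times. Together with $D\ge1/2$ this gives $D=\Omega(\Lambda(\alpha))$.
\end{proof}

\subsection{Runtime}
With the default slack, the output of Algorithm~\ref{alg} depends only on the $\min(n,2m)$ elements of smallest rank. They can be collected in one pass in expected time $\bigO(n+m)$, using a buffer of size $4m$ and linear-time selection. The collections of two sets can be merged.

The scores need not be generated in full. As in \cite{Ertl}, each element can enumerate its positions by increasing score with a lazy Fisher--Yates shuffle, here stored in a hash table. A heap merges the sequences of the non-full elements of the current phase, or of the unmatched candidates. If $f$ positions are free, none of them has been visited by such an element. The next pair therefore leads to an assignment with probability at least $f/m$. In total, at most $\sum_{f=1}^m m/f$ pairs are scanned in expectation. The expected runtime is $\bigO(n+m\log^2m)$, the bound proven for SuperMinHash in \cite{Ertl}.

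\section{Conclusion}
We have determined the trade-off between the variance factor and the stretch of a signature up to constant factors, and we have located its first threshold exactly. For $\sqrt m\ll n\ll m$, SuperMinHash gains a factor of two at no cost, but any unbounded gain doubles the number of mismatches for some pair of near-duplicates. In particular, such a gain is incompatible with an unbiased $\hat J$. Where even representation matters more, as in load balancing tables, BalancedMinHash provides it with a stretch of optimal order. The later steps in Theorem~\ref{thm:steps} are located only up to a factor of two, and their exact positions remain open.

\appendix
\section*{Appendix}
We prove Lemma~\ref{lem:step}.

\subsection*{Symmetric Boolean functions}
Let $f$ be a symmetric function of independent and identically distributed variables $Z_1,\ldots,Z_k$, where $k$ is even. Let $f=\sum_{I\subseteq\{1,\ldots,k\}}f_I$ be its orthogonal Efron--Stein decomposition \cite{ES}. The \emph{interaction} $\iota(f)$ is the sum of $\E f_I^2$ over all $I$ that meet both halves of $\{1,\ldots,k\}$. By symmetry $\E f_I^2$ depends only on $|I|$. At least half of the sets of any size $l\ge2$ meet both halves, so
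\begin{equation}\label{eq:nonadd}
\sum_{|I|\ge2}\E f_I^2\le2\iota(f).
\end{equation}
The next lemma is a variant of the Friedgut--Kalai--Naor theorem \cite{FKN}, in the spirit of its unbalanced version \cite{Filmus}.

\begin{lemma}\label{lem:fkn}
Let $f$ take values in $\{0,1\}$, and let $\iota=\iota(f)$. Then $\Var(f)^2\le4\iota$. If $\E f\le1/2$, there is a set $\mathcal E$ such that $G=|\{i:Z_i\in\mathcal E\}|$ satisfies $\E(f-G)^2=\bigO(\iota)$.
\end{lemma}

\begin{proof}
Let $a=\E f$, and let $g$ and $g'$ be the conditional expectations of $f$ given the first and the second half. They are independent and identically distributed, and $\iota=a+a^2-2\E g^2$. We have
\[
2\E g^2-a=\E[f\,(g+g'-1)]\le\E\max(0,g+g'-1).
\]
Since $a^2=\E gg'$, it follows that
\[
\iota\ge\E\min\bigl(gg',(1-g)(1-g')\bigr)\ge\bigl(\E g(1-g)\bigr)^2=\bigl((\Var(f)+\iota)/2\bigr)^2 .
\]
This proves the first claim.

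For the second claim we may assume that $\iota$ is below a small constant, as otherwise $\mathcal E=\emptyset$ works. We have $a\le2\Var(f)\le4\sqrt\iota$. Let $u(z)=\E[f\mid Z_1=z]$ and let $\bar f=a+\sum_i(u(Z_i)-a)$ be the additive part of $f$. As $f$ is an integer, \eqref{eq:nonadd} gives
\[
\bigl|\E e^{2\pi\mathrm i u(Z_1)}\bigr|^k=\bigl|\E e^{2\pi\mathrm i(\bar f-f)}\bigr|\ge1-4\pi^2\iota .
\]
Using $1-\cos2\pi y\ge8\dist(y,\mathbb Z)^2$ we obtain
\[
8\E\dist\bigl(u(Z_1)-u(Z_2),\mathbb Z\bigr)^2\le1-\bigl|\E e^{2\pi\mathrm i u(Z_1)}\bigr|^2=\bigO(\iota/k).
\]
By Markov's inequality $u(Z_2)\le1/4$ with probability at least $1/2$. Hence there is $u_0\in[0,1/4]$ with $\E\dist(u(Z_1)-u_0,\mathbb Z)^2=\bigO(\iota/k)$. Let $\mathcal E=\{z:u(z)-u_0>1/2\}$. The indicator $1_{\mathcal E}(z)$ is an integer nearest to $u(z)-u_0$. Therefore
\[
\Var(f-G)=\E(f-\bar f)^2+k\Var\bigl(u(Z_1)-1_{\mathcal E}(Z_1)\bigr)=\bigO(\iota).
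\]
In particular $\Var(G)=\bigO(\sqrt\iota)$. As $\Pr(Z_1\in\mathcal E)\le2a\le1/2$, we get $\E G\le2\Var(G)=\bigO(\sqrt\iota)$. Thus $f-G=0$ with probability at least $1/2$, which implies $(\E(f-G))^2\le2\Var(f-G)$.
\end{proof}

\subsection*{Default values}
Condition on the function $h$ and on $n-T$ of the draws. We call the set $R$ of these draws the \emph{core}, and conditioning on $R$ always includes $h$. Let $H_j$ be the value of position $j$, and let $f_{jd}$ be the indicator of $H_j=d$. These are symmetric functions of the remaining $T$ draws. Given $R$, let $o_j$ be a most likely value of $H_j$, called its \emph{default}, and put
\[
a_j=\Pr(H_j\ne o_j\mid R),\qquad \nu_j=\sum_d\Var(f_{jd}\mid R),\qquad \iota_j=\sum_d\iota(f_{jd}).
\]
The quantity $\nu_j=1-\sum_d\Pr(H_j=d\mid R)^2$ is the probability that two conditionally independent copies of $H_j$ differ. Therefore $\E\sum_j\nu_j=V(T)$. Decomposing the variance with respect to the two halves gives
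\begin{equation}\label{eq:iota}
\E\sum_j\iota_j=2V(T/2)-V(T)=2\mu T\eps(T),
\end{equation}
which shows $\eps(T)\ge0$. Furthermore,
\begin{equation}\label{eq:basic}
\max(a_j,\ 2a_j-2a_j^2)\le\nu_j\le2a_j,\qquad \nu_j^2/16\le\iota_j\le\nu_j .
\end{equation}
Only the lower bound on $\iota_j$ needs an argument. Include each possible value of $H_j$ in a random set independently with probability $1/2$, and let $f$ indicate that $H_j$ belongs to this set. On average over the set, $\Var(f)=\nu_j/4$ and $\iota(f)=\iota_j/4$. Now apply Lemma~\ref{lem:fkn} and Jensen's inequality.

By \eqref{eq:iota} and \eqref{eq:basic}, the expected number of positions with $a_j\ge1/2$ is $\bigO(\mu T\eps(T))$. All other positions have $o_j\in R$, because a fixed element outside the core is drawn with probability at most $T/|U_0|$. By symmetry, $\mu T$ positions hold elements outside the core in expectation. Hence $\E\sum_ja_j\ge\mu T(1-\bigO(\eps(T)))$. With $\nu_j\ge2a_j-2a_j^2$ this proves $\sigma(T)\ge1-\bigO(\eps(T))$.

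Now split the $T$ draws into blocks $Z_1,\ldots,Z_k$ of size $t$. Let $o'_j$ and $a'_j$ be defined like $o_j$ and $a_j$, but given $R$ and $Z_2,\ldots,Z_k$. Let
\[
W=\{j:H_j\neq o'_j\}.
\]
Applying \eqref{eq:iota} and \eqref{eq:basic} with $t$ in place of $T$ gives
\begin{equation}\label{eq:fine}
\E\sum_j(a'_j)^2\le32\mu t\eps(t),\qquad \E|W|\le V(t),\qquad \sigma(t)\ge\frac{\E|W|}{\mu t}-32\eps(t).
\end{equation}
It remains to bound $\E|W|$ from below.

\subsection*{Claims}
Put $\theta=\eps(T)+\beta$ and $\lambda_c=\E[L_c\mid R]$ for $c\in R$. Call position $j$ \emph{regular} if $a_j<1/2$ and $\lambda_{o_j}\le2\mu$. An element $c$ is the default of at most $2\lambda_c$ positions with $a_j<1/2$. If $\lambda_c>2\mu$, this number is at most $4(\lambda_c-\mu)^2/\mu$. By \eqref{eq:alpha} these bounds have expected sum at most $4\alpha n\le8\beta\mu T$. So the expected number of irregular positions is $\bigO(\mu T\theta)$.

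For regular $j$ and $d\neq o_j$, apply Lemma~\ref{lem:fkn} to $f_{jd}$ as a function of the blocks. This yields a set $\mathcal E_{jd}$ and a count $G_{jd}$. For irregular $j$ take $\mathcal E_{jd}=\emptyset$. Then
\begin{equation}\label{eq:error}
\E\sum_j\sum_{d\ne o_j}(f_{jd}-G_{jd})^2=\bigO(\mu T\theta).
\end{equation}
We say that block $Z_i$ makes the \emph{claim} $(j,d)$ if $Z_i\in\mathcal E_{jd}$. Let $B$ be the number of claims of $Z_1$, and let $B^*$ be the number of those with $d\notin R$. As the differences in \eqref{eq:error} are integers, the same bound holds for their absolute values. We have $\E\sum_ja_j\ge V(T)/2$, and $\mu T$ positions hold elements outside the core in expectation. By symmetry of the blocks,
\begin{equation}\label{eq:claims}
\E B\ge\mu t\,(\sigma(T)-\bigO(\theta)),\qquad \E B^*\ge\mu t\,(1-\bigO(\theta)).
\end{equation}
Given $R$, the expected number of claims of $Z_1$ on a fixed position $j$ is at most
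\begin{equation}\label{eq:rate}
(a_j+\bigO(\iota_j))/k=\bigO(\nu_j/k).
\end{equation}

A claim $(j,d)$ of $Z_1$ is \emph{valid} if $f_{jd'}=G_{jd'}$ for all $d'\ne o_j$, and $o_j'=o_j$. Valid claims concern distinct positions of $W$ and satisfy $H_j=d$. Let $I$ be the number of invalid claims of $Z_1$.

If the first condition fails for $j$, then all blocks together make at most $2\sum_{d\ne o_j}(f_{jd}-G_{jd})^2$ claims on $j$. By symmetry and \eqref{eq:error}, such claims contribute $\bigO(\mu t\theta)$ to $\E I$. Given $R$, the event $o'_j\ne o_j$ is independent of $Z_1$ and has probability at most $2a_j$ by Markov's inequality. By \eqref{eq:rate}, the second condition contributes $\bigO(\E\sum_j\nu_j^2/k)$. Hence
\begin{equation}\label{eq:invalid}
\E I=\bigO(\mu t\theta).
\end{equation}

\subsection*{Compensation}
For $c\in R$, define its \emph{net loss} as the number of claims $(j,d)$ of $Z_1$ with $o_j=c$ minus the number with $d=c$. The net losses sum to $B^*$. Let $\Gamma$ be the set of core elements with positive net loss. It depends only on $R$ and $Z_1$, and its total net loss is at least $B^*$.

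Let $L'_c=|\{j:o'_j=c\}|$. In the sum
\[
\sum_{c\in\Gamma}(L_c-L'_c)=\sum_{j\in W}\bigl(1_\Gamma(H_j)-1_\Gamma(o'_j)\bigr)
\]
the $B-I$ positions with valid claims contribute at most $I-B^*$. Each other position contributes at most one. Therefore
\begin{equation}\label{eq:count}
|W|\ge B+B^*-2I+\sum_{c\in\Gamma}(L_c-L'_c).
\end{equation}

We finally bound the expectation of the last sum from below. Given $R$, let $\gamma_c(Z_1)$ be the indicator of $c\in\Gamma$ and let $\pi_c$ be its mean. Put $\ell_c=\E[\,|\{j\in W:o'_j=c\}|\mid R\,]$. Since $L'_c$ is independent of $Z_1$,
\begin{align}
\E[\gamma_c(Z_1)(L_c-L'_c)\mid R]
&=\Cov(\gamma_c(Z_1),L_c\mid R)+\pi_c\E[L_c-L'_c\mid R]\nonumber\\
&\ge-\sqrt{\pi_c\Var(L_c\mid R)/k}-\pi_c\ell_c .\label{eq:cov}
\end{align}
Here we used that, by symmetry, the covariance equals that of $L_c$ with $\frac1k\sum_i\gamma_c(Z_i)$, whose variance is at most $\pi_c/k$.

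Let $O_c$ be the set of regular positions with default $c$. Then $|O_c|\le4\mu$, and \eqref{eq:rate} gives
\begin{equation}\label{eq:pi}
\pi_c=\bigO\Bigl(\frac1k\sum_{j\in O_c}\nu_j\Bigr).
\end{equation}
In particular, $\E\sum_c\pi_c=\bigO(V(T)/k)=\bigO(\mu tD)$. Moreover, $\E\sum_c\Var(L_c\mid R)/k\le\alpha m/k=\beta\mu t$. By the Cauchy--Schwarz inequality, the square roots in \eqref{eq:cov} have expected sum $\bigO(\mu t\sqrt{\beta D})$.

For the terms $\pi_c\ell_c$ we give two bounds. First, \eqref{eq:pi} implies $\pi_c=\bigO(\mu/k)$, and $\E\sum_c\ell_c\le\E|W|\le2\mu tD$. Thus
\begin{equation}\label{eq:first}
\E\sum_c\pi_c\ell_c=\bigO(\mu t\cdot\mu D/k).
\end{equation}
For the second bound put
\[
y_c=\sum_{j\in O_c}\nu_j^2,\qquad y'_c=\E\Bigl[\sum_{j:\,o'_j=c}(a'_j)^2\Bigm|R\Bigr].
\]
By \eqref{eq:pi} we also have $\pi_c=\bigO(\sqrt{\mu y_c}/k)$, and $\pi_c=0$ unless $\lambda_c\le2\mu$. Consider $\ell_c=\E[\sum_{j:\,o'_j=c}a'_j\mid R]$ for such an element. The positions with $a'_j\ge1/2$ contribute at most $2y'_c$. The expected number of the other positions in this sum is at most $2\lambda_c\le4\mu$, so they contribute at most $\sqrt{4\mu y'_c}$. Hence
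\[
\pi_c\ell_c=\bigO\bigl((\mu/k)(y'_c+\sqrt{y_cy'_c})\bigr).
\]
We know that $\E\sum_cy_c\le32\mu tk\,\eps(T)$ and $\E\sum_cy'_c\le32\mu t\,\eps(t)$. Another application of the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:second}
\E\sum_c\pi_c\ell_c=\bigO(\mu t\cdot\mu\eps/\sqrt k).
\end{equation}

Taking expectations in \eqref{eq:count} and inserting \eqref{eq:claims}, \eqref{eq:invalid}, \eqref{eq:cov}, \eqref{eq:first}, and \eqref{eq:second}, we arrive at
\[
\frac{\E|W|}{\mu t}\ge\sigma(T)+1-\bigO\Bigl(\theta+\sqrt{\beta D}+\min\Bigl(\frac{\mu D}k,\frac{\mu\eps}{\sqrt k}\Bigr)\Bigr).
\]
Together with \eqref{eq:fine} this is \eqref{eq:step}. \qed

\begin{thebibliography}{99}
\bibitem{AKT} A. Aamand, J. B. T. Knudsen, and M. Thorup. 2021. Load Balancing with Dynamic Set of Balls and Bins. In \emph{Proceedings of STOC}. arXiv:2104.05093.
\bibitem{ASY} J. Aspnes, M. Safra, and Y. Yin. 2008. Ranged Hash Functions and the Price of Churn. In \emph{Proceedings of SODA}.
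\bibitem{BKSS} M. A. Bender, W. Kuszmaul, E. Shi, and R. Silver. 2026. History-Independent Load Balancing. arXiv:2602.11953.
\bibitem{Berger} A. Berger, W. Kuszmaul, A. Polak, J. Tidor, and N. Wein. 2022. Memoryless Worker-Task Assignment with Polylogarithmic Switching Cost. In \emph{Proceedings of ICALP}. arXiv:2008.10709.
\bibitem{Broder} A. Z. Broder. 1997. On the Resemblance and Containment of Documents. In \emph{Proceedings of Compression and Complexity of Sequences}. 21--29.
\bibitem{DKT} S. Dahlgaard, M. B. T. Knudsen, and M. Thorup. 2017. Fast Similarity Sketching. In \emph{Proceedings of FOCS}. arXiv:1704.04370.
\bibitem{ES} B. Efron and C. Stein. 1981. The Jackknife Estimate of Variance. \emph{Annals of Statistics} 9, 586--596.
\bibitem{Maglev} D. E. Eisenbud et al. 2016. Maglev: A Fast and Reliable Software Network Load Balancer. In \emph{Proceedings of NSDI}.
\bibitem{Ertl} O. Ertl. 2017. SuperMinHash -- A New Minwise Hashing Algorithm for Jaccard Similarity Estimation. arXiv:1706.05698.
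\bibitem{Filmus} Y. Filmus. 2016. Friedgut--Kalai--Naor Theorem for Slices of the Boolean Cube. \emph{Chicago Journal of Theoretical Computer Science}.
\bibitem{FKN} E. Friedgut, G. Kalai, and A. Naor. 2002. Boolean Functions Whose Fourier Transform Is Concentrated on the First Two Levels. \emph{Advances in Applied Mathematics} 29, 427--437.
\bibitem{Karger} D. Karger, E. Lehman, T. Leighton, R. Panigrahy, M. Levine, and D. Lewin. 1997. Consistent Hashing and Random Trees. In \emph{Proceedings of STOC}.
\bibitem{Kuszmaul} W. Kuszmaul. 2023. Strongly History-Independent Storage Allocation: New Upper and Lower Bounds. In \emph{Proceedings of FOCS}.
\bibitem{MTZ} V. Mirrokni, M. Thorup, and M. Zadimoghaddam. 2018. Consistent Hashing with Bounded Loads. In \emph{Proceedings of SODA}. arXiv:1608.01350.
\bibitem{TR} D. G. Thaler and C. V. Ravishankar. 1998. Using Name-Based Mappings to Increase Hit Rates. \emph{IEEE/ACM Transactions on Networking} 6, 1--14.
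\end{thebibliography}

\end{document}
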